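# Optimal error bounds for approximate projection to the semidefinite cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goulart, Nakatsukasa and Rontsis showed that a projection to the positive semidefinite cone computed from Ritz pairs has Frobenius error at most $\sqrt2\|R\|_F$, where $R$ is the residual, provided the matrix is negative semidefinite on the complement of the Ritz space. They conjectured a similar bound in the spectral norm. We replace their bound by the exact worst-case error, which has a closed form in the Ritz values and residual norms. In the spectral norm we determine the worst case to within $3\|R\|_2$, for all prescribed Ritz values and singular values of $R$. This disproves the conjecture: for residuals of rank at most $r$, the best constant is $\pi^{-1}\ln r+O(1)$.

**Keywords:** positive semidefinite cone, projection, Rayleigh–Ritz process, residual bounds, triangular truncation

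## 1. Introduction

First-order methods for semidefinite programming project a symmetric matrix to the positive semidefinite cone at every iteration. For large problems it pays to compute these projections with an iterative eigensolver that is stopped early [13]. One then needs to bound the projection error by quantities the eigensolver provides.

Let $A$ be a real symmetric $n\times n$ matrix. Its projection is $\Pi_+(A)=V_+\Lambda_+V_+^T$, where $\Lambda_+$ holds the positive eigenvalues and $V_+$ the corresponding orthonormal eigenvectors. An eigensolver returns an $n\times k$ matrix $\hat V$ with orthonormal columns and a $k\times k$ matrix $\hat\Lambda\succeq0$. Complete $\hat V$ to an orthogonal matrix $[\hat V\ \hat V_\perp]$, and put
$$
E=\Pi_+(A)-\hat V\hat\Lambda\hat V^T,\qquad R=A\hat V-\hat V\hat\Lambda=[r_1\ \cdots\ r_k],\qquad D=\hat V_\perp^TA\hat V_\perp .
$$
Goulart, Nakatsukasa and Rontsis [8, Theorem 2.1] proved that
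$$
\|E\|_F^2\le\|R\|_F^2+\|\hat V_\perp^TA\hat V\|_F^2+\|D_+\|_F^2,\qquad D_+=\Pi_+(D). \tag{1}
$$
We call $(\hat V,\hat\Lambda)$ *nonnegative Ritz pairs* if $\hat\Lambda=\hat V^TA\hat V=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_k)\succeq0$. For such pairs and $D\preceq0$, (1) becomes their main result,
$$
\|E\|_F\le\sqrt2\,\|R\|_F . \tag{2}
$$
No spectral gap appears, and this is the basis of the stopping criterion in [13]. Later work analyses other approximations, such as randomized projections [9] and polynomial filters [10], but we know of no improvement of (1) or (2).

Two questions remain from [8]. The first is how large the error can actually be: the example there gives $\|E\|_F^2\approx1.2764\|R\|_F^2$. The second is the conjecture [8, §2.2] that $\|E\|_2^2\le\delta\|R\|_2^2$ for an absolute constant $\delta$, possibly $\delta=2$. We read the conjecture with the hypothesis $D\preceq0$, since $R=0$ gives $\|E\|_2=\|D_+\|_2$.

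We answer both. Our main result is that, under the hypotheses of (2),
$$
\|E\|_F^2\le\sum_{i=1}^k\left[\|r_i\|_2^2+\frac{\hat\lambda_i^2}{2}\left(1-\frac{\hat\lambda_i}{\sqrt{\hat\lambda_i^2+4\|r_i\|_2^2}}\right)\right]. \tag{3}
$$
This is strictly stronger than (2) whenever $R\ne0$, and it is attained for **every** choice of Ritz values and residual norms. If all of $R$ is known, we also find the exact worst case: it occurs at $D=0$ and is computed from an eigenproblem of order at most $2k$. The gain over (2) is a factor of up to $\sqrt2$, and these data allow no further gain. We also strengthen (1) under its original hypotheses, without claiming optimality in that generality.

In the spectral norm, for prescribed Ritz values and singular values of $R$, we prove that the worst error under the hypotheses of (2) satisfies
$$
-\|R\|_2\ \le\ \sup\|E\|_2-\frac2\pi\sum_{j=1}^m\frac{\sigma_j(R)}{2j-1}\ \le\ 2\|R\|_2 . \tag{4}
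$$
Here $m$ is the number of intervals $[q,10q]$ needed to cover the Ritz values larger than $\|R\|_2$. So no constant $\delta$ exists. However, $\|E\|_2\le3.51\|R\|_2$ in every dimension as long as $\|R\|_2\ge10^{-16}\|\hat\Lambda\|_2$. Finally, for the second error measure of [8], $\|A(V_+V_+^T-\hat V\hat V^T)\|_F$, we lower the constant from $\sqrt2$ to the optimal value $1$.

The work closest to (4) concerns unstructured perturbations of the matrix absolute value. Kato [11] showed that this map is not Lipschitz in the spectral norm uniformly in the dimension, and Davies [6] showed that it is Lipschitz in the Schatten $p$-norms, $1<p<\infty$. Aleksandrov and Peller [1] found the sharp order of its modulus of continuity, which contains a double logarithm, and gave bounds in terms of covering numbers of the spectrum. The constant $1/\pi$ is that of triangular truncation [2, 12], and the weights $1/(2j-1)$ come from the theory of Volterra operators of Matsaev, Gohberg and Krein [7, Ch. III]. Logarithmic growth is thus a known phenomenon. What (4) adds is that it occurs under the Rayleigh–Ritz constraints, with the leading term identified for every set of data.

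A first-order picture suggests why the two norms differ. In an eigenbasis of $D\preceq0$, with eigenvalues $d_i$, the $(i,j)$ entry of the residual enters the error multiplied by $\hat\lambda_j/(\hat\lambda_j+|d_i|)$. The Frobenius norm is largest when all these factors are $1$. The spectral norm can be much larger when they form a triangular pattern of zeros and ones. This picture requires a residual that is small compared with the gap, and our proofs do not rely on it.

*Notation.* We write $\Pi_-(A)=A-\Pi_+(A)$ and $|A|=(A^2)^{1/2}$. Singular values $\sigma_j(X)$ are in decreasing order and padded with zeros, $\circ$ is the entrywise product, and $\mathrm i=\sqrt{-1}$. The standard matrix inequalities that we invoke by name are in [3]. All blocks refer to the basis $[\hat V\ \hat V_\perp]$, in which
$$
A=\begin{bmatrix}A_{11}&B^T\\B&D\end{bmatrix},\qquad Y=\begin{bmatrix}\hat\Lambda&0\\0&0\end{bmatrix},\qquad Z=\Pi_+(A),\qquad W=Z-A .
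$$
Thus $E=Z-Y$, $W\succeq0$, $ZW=0$ and $Z+W=|A|$. For Ritz pairs, $A_{11}=\hat\Lambda$ and $R=\hat V_\perp B$.

## 2. Main result for the projection error

The block $D$ is the part of $A$ that the Ritz pairs and their residuals do not reveal. The idea is to eliminate it by taking a Schur complement in $sI+\mathrm iA$. We write the squared error as an integral over $s>0$ of a function of this Schur complement, in the manner of Coulson's formula for sums of eigenvalues [5]. The integrand turns out to be extremal at $D=0$ for each $s$ separately.

For $\hat\Lambda\succeq0$ and a matrix $X$ with $k$ columns, define
$$
\beta(\hat\Lambda,X)=\left\|\Pi_+\begin{bmatrix}\hat\Lambda&X^T\\X&0\end{bmatrix}-\begin{bmatrix}\hat\Lambda&0\\0&0\end{bmatrix}\right\|_F .
$$
This number is unchanged if $X$ is multiplied on the left by an orthogonal matrix or padded with zero rows. Hence $X$ may be replaced by the $k\times k$ matrix $(X^TX)^{1/2}$. For $\lambda,\rho\ge0$, define $\phi(0,0)=0$ and otherwise
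$$
\phi(\lambda,\rho)=\rho^2+\frac{\lambda^2}{2}(1-c)=\rho^2\left(1+\frac{2c^2}{1+c}\right),\qquad c=\frac{\lambda}{\sqrt{\lambda^2+4\rho^2}} . \tag{5}
$$

**Theorem 2.1.** *Let $(\hat V,\hat\Lambda)$ be nonnegative Ritz pairs of $A$ with $D\preceq0$. Then*
$$
\|E\|_F^2\ \le\ \beta(\hat\Lambda,R)^2\ \le\ \sum_{i=1}^k\phi(\hat\lambda_i,\|r_i\|_2). \tag{6}
$$
*The first inequality is an equality if and only if $DB=0$. The second is an equality if the residuals $r_i$ are mutually orthogonal.*

**Proof.** *Step 1: an integral formula.* Since $Z=(A+|A|)/2$ and $\operatorname{tr}(AY)=\|Y\|_F^2$,
$$
\|E\|_F^2=\tfrac12\|A\|_F^2+\tfrac12\operatorname{tr}(A|A|)-\operatorname{tr}(Y|A|). \tag{7}
$$
For $s>0$, the Schur complement of $sI+\mathrm iD$ in $sI+\mathrm iA$ is
$$
sI+\mathrm i\hat\Lambda+B^T(sI+\mathrm iD)^{-1}B=M+\mathrm iH,
$$
where
$$
M=sI+sB^T(s^2I+D^2)^{-1}B\succ0,\qquad H=\hat\Lambda-B^TD(s^2I+D^2)^{-1}B .
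$$
Put
$$
T=M^{-1/2}HM^{-1/2},\qquad G=M^{-1/2}(I+T^2)^{-1}M^{-1/2}\succ0 .
$$
Then $\det(sI+\mathrm iA)=\det(sI+\mathrm iD)\det(M)\det(I+\mathrm iT)$. Taking arguments gives
$$
\operatorname{tr}\arctan(A/s)-\operatorname{tr}\arctan(D/s)=\operatorname{tr}\arctan T
$$
modulo $2\pi$. Both sides are continuous in $s$ and tend to $0$ as $s\to\infty$, so the identity holds exactly. Also, the leading block of $(sI+\mathrm iA)^{-1}$ is $(M+\mathrm iH)^{-1}$. Taking real parts, the leading block of $s(s^2I+A^2)^{-1}$ is $G$.

For real $x$ we have
$$
|x|=\frac2\pi\int_0^\infty\Big(1-\frac{s^2}{s^2+x^2}\Big)ds,\qquad \frac{x|x|}2=\frac2\pi\int_0^\infty\Big(x-s\arctan\frac xs\Big)ds,
$$
where the second formula follows from the first by integration in $x$. Apply them to the eigenvalues of $A$ and $D$, and use $\operatorname{tr}A-\operatorname{tr}D=\operatorname{tr}\hat\Lambda$. This gives
$$
\begin{aligned}
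\tfrac12\operatorname{tr}(A|A|)-\tfrac12\operatorname{tr}(D|D|)&=\frac2\pi\int_0^\infty\big(\operatorname{tr}\hat\Lambda-s\operatorname{tr}\arctan T\big)\,ds,\\
\operatorname{tr}(Y|A|)&=\frac2\pi\int_0^\infty\big(\operatorname{tr}\hat\Lambda-s\operatorname{tr}(\hat\Lambda G)\big)\,ds .
\end{aligned}
$$
As $D\preceq0$, we have $\|A\|_F^2=\|\hat\Lambda\|_F^2+2\|R\|_F^2-\operatorname{tr}(D|D|)$. So (7) becomes
$$
\|E\|_F^2=\|R\|_F^2+\tfrac12\|\hat\Lambda\|_F^2-\frac2\pi\int_0^\infty s\operatorname{tr}\big(\arctan T-\hat\Lambda G\big)\,ds . \tag{8}
$$

*Step 2: the worst $D$.* Let
$$
\omega(t)=\arctan t-\frac t{1+t^2},\qquad\text{so that}\qquad\omega'(t)=\frac{2t^2}{(1+t^2)^2}\ge0 .
$$
Let $M_0=sI+B^TB/s$ and $T_0=M_0^{-1/2}\hat\Lambda M_0^{-1/2}$ be the values of $M$ and $T$ at $D=0$. We have
$$
H\succeq\hat\Lambda\succeq0,\qquad 0\prec M\preceq M_0 .
$$
The first relation gives $\operatorname{tr}(\hat\Lambda G)\le\operatorname{tr}(HG)=\operatorname{tr}\big(T(I+T^2)^{-1}\big)$. Together the two relations give
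$$
\frac{x^THx}{x^TMx}\ge\frac{x^T\hat\Lambda x}{x^TM_0x}\qquad(x\neq0).
$$
By the Courant–Fischer theorem, each ordered eigenvalue of $T$ is therefore at least the corresponding eigenvalue of $T_0$. Hence
$$
\operatorname{tr}\big(\arctan T-\hat\Lambda G\big)\ \ge\ \operatorname{tr}\omega(T)\ \ge\ \operatorname{tr}\omega(T_0). \tag{9}
$$
If $DB=0$, then $H=\hat\Lambda$ and $M=M_0$, so (9) holds with equality throughout. In particular, (8) with $D=0$ reads
$$
\beta(\hat\Lambda,R)^2=\|R\|_F^2+\tfrac12\|\hat\Lambda\|_F^2-\frac2\pi\int_0^\infty s\operatorname{tr}\omega(T_0)\,ds . \tag{10}
$$
If $DB\ne0$, then $H\ne\hat\Lambda$, and the first inequality in (9) is strict for every $s$ because $G\succ0$. Comparing (8) with (10) proves the first inequality in (6) and its equality case.

*Step 3: the worst residual directions.* By continuity we may assume $\hat\Lambda\succ0$. The eigenvalues of $T_0$ are the reciprocals of those of $C=\hat\Lambda^{-1/2}M_0\hat\Lambda^{-1/2}$. The function $g(x)=\omega(1/x)$ has derivative $-2/(1+x^2)^2$, so it is convex on $(0,\infty)$. Jensen's inequality gives $g(C)_{ii}\ge g(C_{ii})$, and thus
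$$
\operatorname{tr}\omega(T_0)=\operatorname{tr}g(C)\ge\sum_{i=1}^k g\Big(\frac{s^2+\rho_i^2}{s\hat\lambda_i}\Big),\qquad\rho_i=\|r_i\|_2 .
$$
The right side is the value of $\operatorname{tr}\omega(T_0)$ for $B=\operatorname{diag}(\rho_i)$. By (10), $\beta(\hat\Lambda,R)\le\beta(\hat\Lambda,\operatorname{diag}(\rho_i))$, with equality if $R^TR$ is diagonal.

The matrix defining $\beta(\hat\Lambda,\operatorname{diag}(\rho_i))$ is a direct sum of blocks $K=\left[\begin{smallmatrix}\lambda&\rho\\\rho&0\end{smallmatrix}\right]$. A nonzero block has eigenvalues $(\lambda\pm\gamma)/2$, where $\gamma=\sqrt{\lambda^2+4\rho^2}$. So $\operatorname{tr}(K|K|)=\lambda\gamma$, and the Cayley–Hamilton theorem for $|K|$ gives $|K|=(K^2+\rho^2I)/\gamma$. By (7), the squared error of the block is
$$
\frac{\lambda^2}2+\rho^2+\frac{\lambda\gamma}2-\frac{\lambda(\lambda^2+2\rho^2)}{\gamma}=\rho^2+\frac{\lambda^2}2-\frac{\lambda^3}{2\gamma}=\phi(\lambda,\rho).
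$$
Summing over the blocks completes the proof. $\square$

Each bound in (6) is the best that its data allow.

**Corollary 2.1.** *Consider nonnegative Ritz pairs with $D\preceq0$.*

1. *For fixed $\hat V$ and $A\hat V$, the maximum of $\|E\|_F$ is $\beta(\hat\Lambda,R)$.*
2. *For fixed Ritz values and residual norms, and $n\ge2k$, the maximum of $\|E\|_F^2$ is the right side of (3).*
3. *If $R\ne0$, then $\|R\|_F\le\beta(\hat\Lambda,R)<\sqrt2\|R\|_F$. No absolute constant smaller than $\sqrt2$ is valid in (2).*

**Proof.** For the first claim take $D=0$. For the second take $D=0$ and $B=\operatorname{diag}(\|r_i\|_2)$, padded with zero rows. By (5), $\phi(\lambda,\rho)<2\rho^2$ for $\rho>0$, and $\phi(\lambda,1)\to2$ as $\lambda\to\infty$. Finally, $M_0\succeq sI$, so the term subtracted in (10) is at most its value for $R=0$. That value is $\frac12\|\hat\Lambda\|_F^2$, because $\beta(\hat\Lambda,0)=0$. $\square$

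Next we drop the assumptions $\hat\Lambda=\hat V^TA\hat V$ and $D\preceq0$.

**Corollary 2.2.** *Let $\hat V$ have orthonormal columns and let $\hat\Lambda\succeq0$. Put*
$$
\eta^2=\|A_{11}-\hat\Lambda\|_F^2+\|D_+\|_F^2,\qquad A^\circ=\begin{bmatrix}A_{11}&B^T\\B&\|D_+\|_2I\end{bmatrix},\qquad\nu=\|\Pi_-(A^\circ)\|_F .
$$
*Then*
$$
\|E\|_F^2\le\min\Big\{\big(\beta(\hat\Lambda,B)+\eta\big)^2,\ \ \|R\|_F^2+\|B\|_F^2+\|D_+\|_F^2-\nu^2\Big\}.
$$

**Proof.** After a change of basis, $\hat\Lambda$ is diagonal. Replacing $A_{11}$ by $\hat\Lambda$ and $D$ by $\Pi_-(D)$ moves $A$ by $\eta$ in the Frobenius norm. Since $\Pi_+$ is nonexpansive, the first bound follows from Theorem 2.1.

For the second we use the auxiliary matrix $A'=\hat\Lambda\oplus\Pi_-(D)$ of [8], which satisfies $\Pi_+(A')=Y$. Write $A-A'=E+F$, where $F=\Pi_-(A)-\Pi_-(A')$. Then
$$
\operatorname{tr}(EF)=-\operatorname{tr}\big(Z\,\Pi_-(A')\big)+\operatorname{tr}(YW)\ge0,
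$$
so $\|E\|_F^2\le\|A-A'\|_F^2-\|F\|_F^2$. The term $\|A-A'\|_F^2$ equals the right side of (1). Moreover $F=A''-Z$, where $A''=A-\Pi_-(A')\preceq A^\circ$. As $Z\succeq0$, we have $\|F\|_F\ge\|\Pi_-(A'')\|_F$, and this is at least $\nu$ by Weyl's monotonicity theorem. $\square$

This improves (1) strictly whenever $\nu>0$. If $\nu=0$, then $A^\circ\succeq0$. In that case (1) is an equality for $A^\circ$, which has the same $A_{11}$, $B$ and $\|D_+\|_2$ as $A$.

**Example 2.1.** In [8, Example 2.1] one has $k=1$, $\hat\lambda_1=\|r_1\|_2=1$ and $D=0$. The ratio reported there is $\phi(1,1)=\frac32-\frac1{2\sqrt5}\approx1.2764$. By Theorem 2.1, this is the largest possible value of $\|E\|_F^2/\|R\|_F^2$, in any dimension, when $D\preceq0$ and $\hat\lambda_i\le\|r_i\|_2$ for all $i$.

### 2.1. When $A$ is nearly positive definite

If $A$ has few negative eigenvalues, it is cheaper to approximate those and subtract their contribution. As observed in [8, §2.1], bounds transfer to this case by a change of sign.

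**Corollary 2.3.** *Suppose $\hat\Lambda=\hat V^TA\hat V\preceq0$ is diagonal and $D\succeq0$. Then*
$$
\|(A-\hat V\hat\Lambda\hat V^T)-\Pi_+(A)\|_F^2\le\beta(-\hat\Lambda,R)^2\le\sum_{i=1}^k\phi(|\hat\lambda_i|,\|r_i\|_2),
$$
*and both bounds are optimal in the sense of Corollary 2.1.*

**Proof.** The matrix on the left equals $\hat V(-\hat\Lambda)\hat V^T-\Pi_+(-A)$. Apply Theorem 2.1 and Corollary 2.1 to $-A$. $\square$

### 2.2. Extension to the spectral norm

In this subsection $(\hat V,\hat\Lambda)$ are nonnegative Ritz pairs, $D$ is arbitrary, and $\epsilon=\|R\|_2$. Let $q_1$ be the smallest Ritz value larger than $\epsilon$, and let $q_{j+1}$ be the smallest Ritz value larger than $10q_j$. Let $m\ge0$ be the length of this sequence. Every Ritz value larger than $\epsilon$ lies in one of the $m$ intervals $[q_j,10q_j]$, and no fewer intervals of this form suffice. Define
$$
\mu_m(X)=\frac2\pi\sum_{j=1}^m\frac{\sigma_j(X)}{2j-1},\qquad h_m=\frac2\pi\sum_{j=1}^m\frac1{2j-1} .
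$$
We first show that the diagonal blocks of the error obey dimension-free bounds.

**Lemma 2.1.** *We have $0\preceq E_{11}\preceq\frac\epsilon2I$ and $0\preceq E_{22}\preceq D_++\frac\epsilon2I$.*

**Proof.** We have $(|A|_{22})^2\preceq(A^2)_{22}=D^2+BB^T\preceq(|D|+\epsilon I)^2$. The square root is operator monotone, so $|A|_{22}\preceq|D|+\epsilon I$. Likewise $|A|_{11}\preceq\hat\Lambda+\epsilon I$. The claims follow from $E_{22}=Z_{22}=\frac12(|A|_{22}+D)$ and $E_{11}=W_{11}=\frac12(|A|_{11}-\hat\Lambda)$. $\square$

The off-diagonal block is controlled by the next lemma. Its first part adapts the classical estimate for triangular truncation [7, Ch. III]. Its second part uses a standard Fourier representation [4, Ch. 5].

**Lemma 2.2.** *Let $w_i\ge0$, and let the numbers $p_j>0$ lie in a union of $m$ intervals of the form $[q,10q]$. Put $\Phi_{ij}=p_j/(w_i+p_j)$. Then for every real matrix $X$ of the same size as $\Phi$,*
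$$
\|\Phi\circ X\|_2\le\mu_m(X)+0.79\|X\|_2 .
$$

**Proof.** Suppose first that the $p_j$ take at most $m$ values. For unit vectors $x,y$ we have $x^T(\Phi\circ X)y=\operatorname{tr}(X^TK)$, where $K=\operatorname{diag}(x)\,\Phi\operatorname{diag}(y)$ has rank at most $m$. Direct integration shows that
$$
K=\tfrac12xy^T+\tfrac12\int_0^1L_t\,dt,\qquad(L_t)_{ij}=x_iy_j\operatorname{sgn}\big(tp_j-(1-t)w_i\big). \tag{11}
$$
Fix $t$ such that no $tp_j$ equals any $(1-t)w_i$, which excludes only finitely many $t$. Ignore the zero entries of $x$ and $y$. Partition $[0,2]$ into intervals $I_i$ of length $x_i^2$ and $I_j'$ of length $y_j^2$, arranged in increasing order of their respective labels $(1-t)w_i$ and $tp_j$. The functions $1_{I_i}/x_i$ and $1_{I'_j}/y_j$ together form an orthonormal system in $L^2(0,2)$.

Consider the operator
$$
(\mathcal Jf)(u)=\int_0^2\operatorname{sgn}(v-u)f(v)\,dv .
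$$
It has the complete orthogonal system of eigenfunctions $e^{\mathrm i\pi(2j-1)u/2}$, $j\in\mathbb Z$, with eigenvalues $4\mathrm i/(\pi(2j-1))$. Hence its $2l$ largest singular values sum to $4h_l$. Its compression $C$ to our orthonormal system has off-diagonal blocks $L_t$ and $-L_t^T$. With $J=I\oplus(-I)$, the matrix $\frac12(C-JCJ)$ retains only these blocks, so it has each nonzero singular value of $L_t$ twice. The triangle inequality for the Ky Fan $2l$-norm gives $\sum_{j\le l}\sigma_j(L_t)\le2h_l$.

By (11), $\sum_{j\le l}\sigma_j(K)\le\frac12+h_l$ for every $l$. Von Neumann's trace inequality and summation by parts now give
$$
|x^T(\Phi\circ X)y|\le\sum_{j=1}^m\sigma_j(X)\sigma_j(K)\le\tfrac12\|X\|_2+\mu_m(X). \tag{12}
$$

In general, write $p_j=\tilde p_je^{a_j}$, where $\tilde p_j$ is the geometric midpoint of an interval containing $p_j$ and $|a_j|\le\frac12\ln10$. Define $\Phi(\theta)$ using $p_j(\theta)=\tilde p_je^{\theta a_j}$ for $0\le\theta\le1$. Then (12) applies to $\Phi(0)$, and
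$$
\Phi'(\theta)_{ij}=a_j\,\frac{w_ip_j(\theta)}{(w_i+p_j(\theta))^2}.
$$
Rows with $w_i=0$ vanish. For $w,p>0$,
$$
\frac{\sqrt{wp}}{w+p}=\int_{-\infty}^\infty\frac{w^{\mathrm iu}p^{-\mathrm iu}}{2\cosh\pi u}\,du .
$$
So entrywise multiplication by this kernel is an integral of two-sided multiplications by diagonal unitary matrices, with total weight $\frac12$. Applying it twice gives $\|\Phi'(\theta)\circ X\|_2\le\frac18(\ln10)\|X\|_2$. Integrate over $\theta$ and note that $\frac12+\frac18\ln10<0.79$. $\square$

**Theorem 2.2.** *(i) For all nonnegative Ritz pairs,*
$$
\|E\|_2\le\mu_m(R)+2\|R\|_2+\|D_+\|_2 .
$$
*(ii) Let $\hat\lambda_1,\dots,\hat\lambda_k\ge0$ and $\sigma_1\ge\dots\ge\sigma_k\ge0$ be arbitrary. There is a matrix $A$ of order $2k$ with Ritz pairs having these Ritz values, such that $\sigma_j(R)=\sigma_j$, $D\preceq0$ and*
$$
\|E\|_2\ge\mu_m(R)-\|R\|_2 .
$$

**Proof.** Both claims are immediate if $\epsilon=0$, so assume $\epsilon>0$.

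(i) Splitting $E$ into its diagonal and off-diagonal blocks and using Lemma 2.1,
$$
\|E\|_2\le\|E_{21}\|_2+\tfrac\epsilon2+\|D_+\|_2 .
$$
Since $\|E_{21}\|_2\le\|E\hat V\|_2$, it suffices to prove $\|E\hat V\|_2\le\mu_m(R)+\frac32\epsilon$. Use the subscript $a$ for the Ritz pairs with $\hat\lambda_i\le\epsilon$, and $b$ for the others.

For the first group,
$$
2E\hat V_a=|A|\hat V_a+(R_a-\hat V_a\hat\Lambda_a).
$$
Since $\hat V^TR=0$, both terms on the right have Gram matrix $\hat\Lambda_a^2+R_a^TR_a\preceq2\epsilon^2I$. Thus $\|E\hat V_a\|_2\le\sqrt2\,\epsilon$, which settles the case $m=0$.

For the second group put $X=E\hat V_b$. Then $X=R_b+W\hat V_b$, and $WX=-W\hat V_b\hat\Lambda_b$ because $WZ=0$. Hence
$$
WX+X\hat\Lambda_b=R_b\hat\Lambda_b .
$$
Write $W=U\operatorname{diag}(w_i)U^T$ with $U$ orthogonal. The equation says that $U^TX=\Phi\circ(U^TR_b)$, where $\Phi$ is as in Lemma 2.2 and the $p_j$ are the diagonal entries of $\hat\Lambda_b$. As $\sigma_j(R_b)\le\sigma_j(R)$, we get $\|X\|_2\le\mu_m(R)+0.79\epsilon$. Therefore
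$$
\|E\hat V\|_2^2\le2\epsilon^2+(\mu_m(R)+0.79\epsilon)^2\le(\mu_m(R)+1.5\epsilon)^2,
$$
where the last step uses $\mu_m(R)\ge2\epsilon/\pi$ for $m\ge1$.

(ii) We take $A$ to be a direct sum, up to a permutation of coordinates. The Ritz values other than $q_1,\dots,q_m$ are paired with $\sigma_{m+1},\dots,\sigma_k$ in blocks $\left[\begin{smallmatrix}\hat\lambda&\sigma\\\sigma&0\end{smallmatrix}\right]$. If $m=0$ there is nothing more to prove. Otherwise the remaining summand is
$$
\begin{bmatrix}Q&B^T\\B&-N\end{bmatrix},\qquad Q=\operatorname{diag}(q_1,\dots,q_m),\qquad N=Q/\sqrt{10},
$$
and it suffices to bound its error from below. From now on $A$, $Z$ and $E$ refer to this summand.

Let $\Delta$ be the $m\times m$ matrix with ones on and above the diagonal and zeros below. Its inverse is a first-difference matrix, whose singular values are well known. They give
$$
\sigma_j(\Delta)=\Big(2\sin\frac{(2j-1)\pi}{4m+2}\Big)^{-1}\ge\frac{2m}{\pi(2j-1)} .
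$$
Choose $B$ with the singular vectors of $\Delta$ and the singular values $\sigma_1,\dots,\sigma_m$. Testing on the unit vector with all entries $m^{-1/2}$ gives
$$
\|\Delta\circ B\|_2\ge\frac1m\operatorname{tr}(\Delta^TB)=\frac1m\sum_{j=1}^m\sigma_j(\Delta)\sigma_j\ge\mu_m(R). \tag{13}
$$
Put $\Phi_{ij}=q_j/(N_{ii}+q_j)$. Since $q_{j+1}>10q_j$, we have $|\Phi_{ij}-\Delta_{ij}|\le(1+10^{|j-i+1/2|})^{-1}$. Splitting $(\Phi-\Delta)\circ B$ into its diagonals and using $|B_{ij}|\le\epsilon$,
$$
\|(\Phi-\Delta)\circ B\|_2\le2\epsilon\sum_{l\ge0}\frac1{1+10^{l+1/2}}<0.55\,\epsilon . \tag{14}
$$
The $(2,1)$ block of the identity $AZ=ZA$ is
$$
NE_{21}+E_{21}Q=BQ+F,\qquad F=BE_{11}-E_{22}B . \tag{15}
$$
Writing $F=B(E_{11}-\frac\epsilon4I)-(E_{22}-\frac\epsilon4I)B$ and using Lemma 2.1 gives $\|F\|_2\le\epsilon^2/2$. Solving (15) and using $q_1>\epsilon$,
$$
\|E_{21}-\Phi\circ B\|_2=\Big\|\int_0^\infty e^{-tN}Fe^{-tQ}\,dt\Big\|_2\le\frac{\epsilon^2/2}{q_1(1+10^{-1/2})}<0.38\,\epsilon .
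$$
With (13) and (14), this yields $\|E\|_2\ge\|E_{21}\|_2\ge\mu_m(R)-0.93\epsilon$. $\square$

**Corollary 2.4.** *Consider the inequality $\|E\|_2\le C\|R\|_2$ for nonnegative Ritz pairs with $D\preceq0$, in all dimensions.*

1. *Subject to $\operatorname{rank}R\le r$, the best $C$ lies in $[h_r-1,\,h_r+2]$. It therefore equals $\pi^{-1}\ln r+O(1)$, and the conjecture of [8] fails for every $\delta$.*
2. *Subject to $\|\hat\Lambda\|_2\le\kappa\|R\|_2$, the best $C$ is $\pi^{-1}\ln\ln\kappa+O(1)$ as $\kappa\to\infty$. For $\kappa=10^{16}$ one can take $C=3.51$.*

**Proof.** We have $h_r=\pi^{-1}\ln r+O(1)$ and $\mu_m(R)\le h_{\min(m,\operatorname{rank}R)}\|R\|_2$. If $m\ge1$, then $10^{m-1}\epsilon<q_m\le\|\hat\Lambda\|_2$, so $m\le\lceil\log_{10}\kappa\rceil$ in the second case. The upper bounds follow from Theorem 2.2(i) and $h_{16}<1.51$. For the lower bounds, use Theorem 2.2(ii) with $\sigma_j=1$ and $\hat\lambda_j=11^j$, so that $m=k$. Take $k=r$ and $k=\lfloor\log_{11}\kappa\rfloor$, respectively. $\square$

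The first part applies to the block Lanczos method, whose residual matrix has rank at most the block size in exact arithmetic. The constant is then bounded in terms of the block size alone, however many Ritz pairs are used.

## 3. Bounding $\|A(V_+V_+^T-\hat V\hat V^T)\|_F$

For the square of this second error measure, [8, Theorem 3.1] gives the bound $2\|R\|_F^2+2\|R\|_F\|D_+\|_F+\|D_+\|_F^2$. An exact identity lets us halve the first term and divide the second by four.

**Theorem 3.1.** *For nonnegative Ritz pairs,*
$$
\|A(V_+V_+^T-\hat V\hat V^T)\|_F^2\le\|R\|_F^2+\tfrac12\|R\|_F\|D_+\|_F+\|D_+\|_F^2 .
$$
*For fixed $\hat V$ and $A\hat V$, the supremum of the left side over $D\preceq0$ is exactly $\|R\|_F^2$.*

**Proof.** The matrix on the left is $E-R\hat V^T$, so its squared norm is $\|E\|_F^2-2\operatorname{tr}(B^TZ_{21})+\|R\|_F^2$. From $Z^2=ZA$ and $Z_{11}=\hat\Lambda+W_{11}$,
$$
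\|E\|_F^2=\operatorname{tr}(ZA)-2\operatorname{tr}(ZY)+\|\hat\Lambda\|_F^2=2\operatorname{tr}(B^TZ_{21})+\operatorname{tr}(DZ_{22})-\operatorname{tr}(\hat\Lambda W_{11}).
$$
Hence
$$
\|A(V_+V_+^T-\hat V\hat V^T)\|_F^2=\|R\|_F^2+\operatorname{tr}(DZ_{22})-\operatorname{tr}(\hat\Lambda W_{11})\le\|R\|_F^2+\operatorname{tr}(D_+Z_{22}).
$$
Let $u_j$ be orthonormal eigenvectors for the positive eigenvalues $d_j$ of $D$. By the Cauchy–Schwarz inequality,
$$
u_j^T|A|_{22}u_j\le\big(u_j^T(A^2)_{22}u_j\big)^{1/2}\le d_j+\|B^Tu_j\|_2 .
$$
Since $Z_{22}=\frac12(D+|A|_{22})$, it follows that
$$
\operatorname{tr}(D_+Z_{22})\le\sum_jd_j\big(d_j+\tfrac12\|B^Tu_j\|_2\big)\le\|D_+\|_F^2+\tfrac12\|D_+\|_F\|R\|_F .
$$
This proves the inequality.

For the supremum take $D=-tI$. The identity $AZ=ZA$ gives $Z_{21}(tI+\hat\Lambda)=BZ_{11}-Z_{22}B$, and the right side is bounded in $t$ by Lemma 2.1. So $Z_{21}\to0$ as $t\to\infty$. The $(2,1)$ block of $E-R\hat V^T$ is $Z_{21}-B$, whose Frobenius norm tends to $\|R\|_F$. $\square$

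## 4. Examples

The values in this section come from the formulas above rather than from numerical experiments.

In (2), every squared residual norm has weight $2$. In (3), its weight is $\phi(\hat\lambda_i,\|r_i\|_2)/\|r_i\|_2^2$:

| $\hat\lambda_i/\Vert r_i\Vert_2$ | $0$ | $0.5$ | $1$ | $2$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| weight | $1$ | $1.095$ | $1.276$ | $1.586$ | $1.971$ | $\to2$ |

The gain is largest for Ritz pairs whose residual exceeds the Ritz value. This case matters in practice, as positive Ritz pairs with large residuals cause the oscillations of the bound reported in [8, §4].

The directions of the residuals give further information. Let $k=16$ and $\hat\Lambda=2I$, and let all the $r_i$ equal the same unit vector, so that $R$ has rank one as in the Lanczos method. Then (2) gives $\|E\|_F^2\le32$, and (3) gives $16\,\phi(2,1)\approx25.4$. Rotating the Ritz vectors moves the whole residual into one column of norm $4$, so the exact worst case is $\beta(\hat\Lambda,R)^2=\phi(2,4)\approx17.5$.

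Finally, $D=0$ need not be the worst case in the spectral norm. If $D=0$, then $\|A-Y\|_2=\|R\|_2$ and $\|W\|_2\le\|R\|_2$, so $\|E\|_2\le2\|R\|_2$. By contrast, the matrices in the proof of Corollary 2.4 have $D=-\hat\Lambda/\sqrt{10}$, $\|R\|_2=1$ and $\|E\|_2\ge\pi^{-1}\ln(2k+1)-1$. By Theorem 2.2(i), a large ratio $\|E\|_2/\|R\|_2$ with $D\preceq0$ requires Ritz values spread over far more orders of magnitude than double precision resolves. This is consistent with the numerical evidence that led to the conjecture.

## References

1. A. B. Aleksandrov and V. V. Peller, Estimates of operator moduli of continuity, *J. Funct. Anal.* 261 (2011), 2741–2796.
2. J. R. Angelos, C. C. Cowen and S. K. Narayan, Triangular truncation and finding the norm of a Hadamard multiplier, *Linear Algebra Appl.* 170 (1992), 117–135.
3. R. Bhatia, *Matrix Analysis*, Springer, 1997.
4. R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.
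5. C. A. Coulson, On the calculation of the energy in unsaturated hydrocarbon molecules, *Proc. Cambridge Philos. Soc.* 36 (1940), 201–203.
6. E. B. Davies, Lipschitz continuity of functions of operators in the Schatten classes, *J. London Math. Soc.* (2) 37 (1988), 148–157.
7. I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*, American Mathematical Society, 1970.
8. P. J. Goulart, Y. Nakatsukasa and N. Rontsis, Accuracy of approximate projection to the semidefinite cone, *Linear Algebra Appl.* 594 (2020), 177–192. Numbering follows arXiv:1908.01606.
9. M. Jones and J. Anderson, Approximate projections onto the positive semidefinite cone using randomization, arXiv:2410.19208.
10. S. Kang, H. Han, A. Groudiev and H. Yang, Factorization-free orthogonal projection onto the positive semidefinite cone with composite polynomial filtering, arXiv:2507.09165.
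11. T. Kato, Continuity of the map $S\to|S|$ for linear operators, *Proc. Japan Acad.* 49 (1973), 157–160.
12. R. Mathias, The Hadamard operator norm of a circulant and applications, *SIAM J. Matrix Anal. Appl.* 14 (1993), 1152–1167.
13. N. Rontsis, P. J. Goulart and Y. Nakatsukasa, Efficient semidefinite programming with approximate ADMM, *J. Optim. Theory Appl.* 192 (2022), 292–320.
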